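# NORMAL MIXTURE ESTIMATION OF AN ARBITRARY DENSITY BY THE METHOD OF SPACINGS

Claude

*Autonomous unpublished manuscript*

Roeder's method fits a normal mean mixture by maximizing the product of spacings, and chooses the kernel bandwidth by a distribution-free test of fit. We study it for independent observations from an arbitrary density on the line. The observed test statistic is shown to bound the squared Hellinger error at all bandwidths at once, up to an absolute constant and a remainder. The mean of the remainder is of order at most $n^{-1/2}$ plus the best sum of Kullback–Leibler approximation error and an explicit dimension term. For every density we characterize the data-based bandwidths that give strong consistency. If the density has finite Kullback–Leibler divergence from some normal mixture, they are exactly the bandwidths at which the test statistic is $o(n)$. Neither this condition nor the term $n^{-1/2}$ can be dropped. A second rule, involving a sufficiently large absolute constant, is strongly consistent for every density. It satisfies a Hellinger oracle inequality without the term $n^{-1/2}$, and a local minimax bound shows that its dimension term is sharp.

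*Key words and phrases.* Bandwidth selection, confidence set of densities, normal mixtures, oracle inequality, spacings, universal consistency.

## 1. Introduction.

Let $X_1,\dots,X_n$, $n\ge2$, be independent observations from a density $f_0$ on the real line. We consider estimates of $f_0$ taken from the classes

$$\mathscr F_h=\{\phi_h*Q:\ Q\text{ a probability measure}\},$$

where $\phi_h$ is the $N(0,h^2)$ density and $\phi=\phi_1$. These classes are convex, and they grow as $h$ decreases. Geman and Hwang (1982) proposed them as a sieve. The difficulty is the choice of $h$, since the fit always improves as $h\to0$.

Roeder (1992) based this choice on the product of spacings of Cheng and Amin (1983) and Ranneby (1984). Put $I_k=[X_{(k)},X_{(k+1)}]$, let $F$ be the measure with density $f$, and define

$$L_n(f)=\sum_{k=1}^{n-1}\big\{\log\big((n+1)F(I_k)\big)+\gamma\big\},$$

where $\gamma$ is Euler's constant. Let $\hat f_h$ be any maximizer of $L_n$ over $\mathscr F_h$. One exists because $Q$ can be confined to $[X_{(1)},X_{(n)}]$. The *profile function* $\Pi_n(h)=L_n(\hat f_h)$ is continuous and nonincreasing, and it takes both signs.

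The law of $L_n(f_0)$ does not depend on $f_0$, and $n^{-1/2}L_n(f_0)$ is asymptotically $N(0,\sigma^2)$ with $\sigma^2=\pi^2/6-1$ (Darling, 1953). Roeder therefore suggested a root $\hat h$ of $\Pi_n$ as a bandwidth, and the fits with $|\Pi_n(h)|\le z\sigma\sqrt n$ as a set of plausible estimates. She proved strong consistency when $f_0$ is a normal mixture with compactly supported mixing distribution. Her bandwidths are bounded and satisfy, almost surely,

$$h_n(n/\log\log n)^{1/4}\to\infty\quad\text{and}\quad n^{-1}\Pi_n(h_n)\to0.\tag{1.1}$$

She verified the first condition for an oversmoothing rule, but not for $\hat h$, and left rates of convergence open.

Later work has mostly concerned likelihood and Bayes procedures. Rates were obtained by Genovese and Wasserman (2000), Ghosal and van der Vaart (2001) and Zhang (2009), and lower bounds by Kim (2014) and Kim and Guntuboyina (2022). For sharp rates with known variance, see Chen and Wu (2026) and Wang and Li (2026). Han, Martínez León and Qian (2026) allow an arbitrary mixing distribution, with known variance and an extra power of $\log n$. Kruijer, Rousseau and van der Vaart (2010) and Maugis-Rabusseau and Michel (2013) adapt the variance to the data, under smoothness and tail conditions and up to logarithmic factors. None of these results covers selection by a test of fit. Such selection can fail: Mildenberger (2013) gives densities for which related rules make kernel estimators inconsistent.

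We analyze the method without assuming that $f_0$ is a mixture, is smooth or has light tails. The main step is to determine, up to absolute constants, how much the maximization overfits. It overfits by an effective dimension that also bounds $n$ times the squared estimation error. Solving $\Pi_n(h)=0$ therefore balances estimation error against approximation error, although neither is known.

Section 2 states the results. Section 3 treats the profile function when the data come from a normal mixture. Section 4 passes to arbitrary densities by a change of measure. Three probability estimates are proved in the Appendix.

## 2. Main results.

Write $H^2(f,g)=\int(\sqrt f-\sqrt g)^2$ and $\mathrm{KL}(f,g)=\int f\log(f/g)$. Recall that $H^2\le\mathrm{KL}$ and $H^2\le\|f-g\|_1\le2H$. The letters $c$ and $C$ denote positive absolute constants, which may change between occurrences. Define

$$\Lambda(y)=\begin{cases}y,&0\le y\le1,\\ \sqrt{1+\log y},&y\ge1,\end{cases}\qquad\quad d_n(f,h)=\frac1h\int\Lambda\big(nhf(x)\big)\,dx.$$

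We call $d_n$ the *effective dimension*. A cell of width $h$ that expects $N\gg1$ observations contributes about $\sqrt{\log N}$ parameters, and an isolated observation contributes one.

Since $\Lambda$ is increasing and concave, $d_n(f,h)$ is nonincreasing in $h$ and at most $n$, and

$$d_n(f,h/2)\le2d_n(f,h),\qquad d_n(f,h)\le2d_n(g,h)+2nH^2(f,g).\tag{2.1}$$

The second bound uses $f\le2g+2(\sqrt f-\sqrt g)^2$. By dominated convergence, $d_n(f,h_n)/n\to0$ whenever $nh_n\to\infty$. Put

$$r_n(f_0)=\inf_{h>0}\Big\{\inf_{f\in\mathscr F_h}\mathrm{KL}(f_0,f)+\frac{d_n(f_0,h)}n\Big\}.$$

**THEOREM 2.1.** *For every density $f_0$ and every $n\ge2$ there is a random variable $R_n\ge0$, with $ER_n\le C\{r_n(f_0)+n^{-1/2}\}$, such that almost surely*

$$H^2(f,f_0)\le\frac Cn\big\{\Pi_n(h)_++L_n(f)_-\big\}+R_n\qquad\text{for all }h>0,\ f\in\mathscr F_h.$$

*In particular, $H^2(\hat f_h,f_0)\le C|\Pi_n(h)|/n+R_n$ for all $h$ simultaneously.*

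For $z\ge0$, let $\mathscr C_n(z)$ consist of the densities $f$ such that $L_n(f)\ge-z\sigma\sqrt n$ and $f\in\mathscr F_h$ for some $h$ with $\Pi_n(h)\le z\sigma\sqrt n$. This convex set contains $\hat f_{\hat h}$ and all of Roeder's plausible estimates.

**COROLLARY 2.2.** *For every density $f_0$,*

$$E\sup_{f\in\mathscr C_n(z)}H^2(f,f_0)\le C\{r_n(f_0)+(1+z)n^{-1/2}\}.$$

*If $f_0\in\mathscr F_b$ and $d_n(f_0,b)=o(\sqrt n)$, where $f_0$ and $b$ may depend on $n$, then $\Pr\{f_0\in\mathscr C_n(z)\}\to\Pr\{|N(0,1)|\le z\}$.*

The next theorem settles the question of consistency. Its first part is an analogue of Devroye's (1983) theorem for kernel estimators. Let $h_0=\sup\{h:f_0\in\mathscr F_h\}$, with $h_0=0$ if $f_0$ lies in none of the classes. We will refer to the condition

$$\mathrm{KL}(f_0,g)<\infty\quad\text{for some }h>0\text{ and some }g\in\mathscr F_h.\tag{2.2}$$

It holds whenever $h_0>0$. It also holds if $f_0\log_+f_0$ and $f_0\log(1+|x|)$ are integrable, as one sees by taking a Cauchy mixing distribution for $g$.

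**THEOREM 2.3.** *Let $f_0$ be any density. With probability one, the following statements are equivalent for all positive sequences $(h_n)$ simultaneously:*

(i) $\int|\hat f_{h_n}-f_0|\to0$;

(ii) $nh_n\to\infty$ *and* $\limsup h_n\le h_0$.

*If (2.2) holds, they are also equivalent to*

(iii) $n^{-1}\Pi_n(h_n)\to0$.

Under (2.2), then, the second condition in (1.1) is by itself necessary and sufficient. In particular, any rule that picks a fit from Roeder's plausible set is strongly consistent. The two limitations in these results cannot be removed.

**PROPOSITION 2.4.** *Let $\hat h$ be a root of $\Pi_n$.*

(a) *If $f_0=\phi$, then $\liminf\Pr\{\|\hat f_{\hat h}-f_0\|_1\ge cn^{-1/4}\}\ge1/4$.*

(b) *If $f_0$ has distribution function $\{\log(e/x)\}^{-1/2}$ on $(0,1]$, then $\hat f_{\hat h}$ is almost surely inconsistent in $L_1$.*

A similar floor is known for residual-based stopping rules in Gaussian models (Blanchard, Hoffmann and Reiß, 2018). Both defects disappear if the fits are compared with one another, in the manner of Goldenshluger and Lepski (2011). For dyadic $h$, meaning $h\in2^{\mathbb Z}$, let $N_j$ be the number of observations in $[jh,(j+1)h)$. Put

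$$\hat d(h)=\sum_j\Lambda(N_j),\qquad \Gamma(h)=\sup_{h'\le h}\big\{nH^2(\hat f_h,\hat f_{h'})-\kappa\hat d(h')\big\}_++\kappa\hat d(h),$$

where $h'$ is also dyadic. Let $\tilde h$ be any dyadic bandwidth with $\Gamma(\tilde h)\le\inf\Gamma+1$.

**THEOREM 2.5.** *There are absolute constants $\kappa_0\ge1$ and $n_0$ such that the following hold for each $\kappa\ge\kappa_0$.*

(a) *For every density $f_0$, $\int|\hat f_{\tilde h}-f_0|\to0$ almost surely, and for all $n\ge2$,*

$$EH^2(\hat f_{\tilde h},f_0)\le C\kappa\inf_{h>0}\Big\{\inf_{f\in\mathscr F_h}H^2(f_0,f)+\frac{d_n(f_0,h)}n\Big\}.$$

(b) *Let $n\ge n_0$, $h>0$ and $p\in\mathscr F_{2h}$, and put $\mathscr N=\{f\in\mathscr F_h:p/2\le f\le2p\}$. Then, with the infimum taken over all estimators,*

$$c\,\frac{d_n(p,h)}n\le\inf_{\check f}\sup_{f\in\mathscr N}E_fH^2(\check f,f)\le\sup_{f\in\mathscr N}E_fH^2(\hat f_{\tilde h},f)\le C\kappa\,\frac{d_n(p,h)}n.$$

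The bounds are easy to evaluate. If $\int|x|^sf_0\le1$ and $q=s/(1+s)$, then

$$d_n(f_0,h)/n\le C_s(nh)^{-q}.$$

To see this, split the integral at $|x|=(nh)^{1/(1+s)}$. Outside use $\Lambda(y)\le y$, and inside use $\Lambda(y)\le C_sy^{1/(2+2s)}$ and Hölder's inequality. We obtain the following rates for the squared Hellinger risk.

- For a normal mixture with unknown variance and a finite $s$th moment, $\hat f_{\tilde h}$ has risk $O(n^{-s/(1+s)})$, with no logarithmic factor. Roeder's unmodified estimator has the same rate if $s\le1$. If $s>1$, the set $\mathscr C_n(z)$ has asymptotically exact coverage and Hellinger diameter $O_P(n^{-1/4})$.
- For a normal mixture with sub-Gaussian tails, $\hat f_{\tilde h}$ has risk $O(n^{-1}\log n)$. This is the order of Kim's (2014) lower bound for known variance.
- Suppose $f_0$ has a finite $s$th moment and $H^2(f_0,f_0(\cdot-u))=O(|u|^{2\beta})$, where $0<\beta\le1$. Approximating by $f_0*\phi_h$ shows that $\hat f_{\tilde h}$ has risk $O(n^{-2\beta q/(2\beta+q)})$.

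We have not evaluated the constants, including $\kappa_0$. For mixing distributions on a fixed compact set, our bound exceeds the known-variance minimax rate of Chen and Wu (2026) by a factor $\log\log n$.

## 3. The profile function under a normal mixture.

In this section the observations come from a mixture $p$ with law $P$. We write $Pg=\int gp$ and

$$S(f)=L_n(f)-L_n(p)=\sum_k\log\frac{F(I_k)}{P(I_k)}.$$

The goal is the following theorem.

**THEOREM 3.1.** *Let $p\in\mathscr F_b$ and put $d(h)=d_n(p,h)$. There is a measurable function $\tau\in[0,\infty]$ of the sample, with $E_pe^\tau\le C$, such that for every sample of distinct points*

$$S(f)\le-cnH^2(f,p)+C\{d(h)+\tau\}\qquad(f\in\mathscr F_h,\ h\le b),\tag{3.1}$$

$$d(h)\le C\{S(\hat f_h)+\tau\}\qquad(h\le b/2),\tag{3.2}$$

$$d(h)\le C\{\hat d(h)+\tau\},\quad\hat d(h)\le C\{d(h)+\tau\}\qquad(h\le b\text{ dyadic}).\tag{3.3}$$

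We first treat one bandwidth. By rescaling, take $h=1$, and write $d=d_n(p,1)$. For every $f\in\mathscr F_1$,

$$\log f(x)+x^2/2\quad\text{is convex},\tag{3.4}$$

because it is the logarithm of a Laplace transform. One consequence is

$$d\ge\tfrac12\log n.\tag{3.5}$$

Indeed, if $\max np\le\sqrt n$, then $d\ge\sqrt n$. Otherwise (3.4) gives $np\ge n^{1/4}$ on an interval of length $\sqrt{2\log n}$ about a global maximizer of $p$.

The next lemma describes the region where observations are dense. Put

$$\vartheta(x)=\sqrt{\log_+np(x)},\qquad T(x)=\max_y\{\vartheta(y)-|x-y|/20\}.$$

Then $T\ge\vartheta$, $T$ has Lipschitz constant $1/20$, and

$$nPe^{-T^2}\le\int\min(1,np)\le d.\tag{3.6}$$

**LEMMA 3.2.** *Let $p\in\mathscr F_1$ and $T_0\ge2$. There are points $x_1,\dots,x_J$, possibly none, whose heights $T_j=T(x_j)$ satisfy $T_1\ge\dots\ge T_J\ge T_0$ and $\sum_jT_j^2\le4d$. The intervals $A_j=\{|x-x_j|<10T_j\}$ are disjoint, and the intervals $B_j=\{|x-x_j|\le40T_j\}$ cover $\{T\ge T_0\}$. For all $x$ and $j$,*

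$$T_j^2/2-2(x-x_j)^2\le\log np(x)\le(T_j+|x-x_j|/20)^2.\tag{3.7}$$

PROOF. Call $y$ a peak if $T(y)=\vartheta(y)\ge T_0$. The peaks form a compact set. Choose a highest peak $x_1$, delete the peaks at distance less than $20T_1$ from it, and repeat. The process stops, and the $A_j$ are disjoint.

Suppose $T(x)\ge T_0$, and let $y$ attain the maximum defining $T(x)$. By the Lipschitz property $y$ is a peak, and $|x-y|\le20\vartheta(y)$. It was deleted by some $x_j$ with $T_j\ge\vartheta(y)$, so $x\in B_j$.

The upper bound in (3.7) follows from $\vartheta\le T$. It implies the lower bound, because (3.4) gives

$$\log np(x)\ge2\log np(x_j)-\log np(2x_j-x)-(x-x_j)^2.$$

Integrating $\Lambda(np)$ over $|x-x_j|\le T_j/4$ now gives at least $T_j^2/4$. These intervals are disjoint, so $\sum T_j^2\le4d$. □

Write $\Omega=\bigcup B_j$ and $O=\mathbb R\setminus\Omega$. On $O$ we have $np\le e^{T_0^2}$, and hence $nP(O)\le e^{T_0^2}d$.

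The upper bound uses local polynomial approximation, a standard device for normal mixtures [see Zhang (2009) and Han, Martínez León and Qian (2026)]. The lemma lets us match the degree to the local number of observations.

**PROPOSITION 3.3.** *Let $p\in\mathscr F_1$ and $t\ge0$. With probability at least $1-Ce^{-t}$,*

$$S(f)\le-cnH^2(f,p)+C(d+t)\qquad\text{for all }f\in\mathscr F_1.$$

PROOF. If $\bar f=(f+p)/2$, then $S(f)\le2S(\bar f)$ and $H^2(\bar f,p)\ge cH^2(f,p)$. So we may assume that $f\ge p/2$. Apply Lemma 3.2 with $T_0=2$. The sets $B_j'=B_j\setminus\bigcup_{i<j}B_i$ partition $\Omega$. They are intervals, because the lengths of the $B_j$ are nonincreasing. Fix a small $\eta\in(0,1)$ and put $\mathcal E=d+nH^2(f,p)$.

*Step 1: a growth bound.* The function $f=\phi*Q$ is entire. Let $M_j(f)$ be the maximum of $n|f|$ on the complex disc $|z-x_j|\le80T_j$. We claim that, for some $a=a(\eta)$,

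$$\sum_je^{-aT_j^2}M_j(f)\le\eta\mathcal E.\tag{3.8}$$

Let $r=|\theta-x_j|$. On the disc, $|\phi(z-\theta)|\le\exp(CT_j^2-r^2/4)$. For $|y-\theta|\le1$ we have $T(y)^2\le8T_j^2+r^2/8$, and therefore

$$e^{-r^2/8}\le2e^{8T_j^2}\,(\phi*e^{-T^2})(\theta).$$

The other factor $e^{-r^2/8}$ has a bounded sum over $j$, since the $x_j$ are separated. Integrate with respect to $Q$. For large $a$, the left side of (3.8) is at most $Ce^{-a}n\int e^{-T^2}f$. By (3.6), $n\int e^{-T^2}f\le2\mathcal E$. This proves the claim.

*Step 2: spacings within one block.* On $B_j$ we have $e^{-CT_j^2}\le nf\le M_j(f)$, and likewise for $p$. The total variation of a convex function on an interval is at most twice its oscillation. Apply this to $\log f+(x-x_j)^2/2$ and $\log p+(x-x_j)^2/2$. Using $\log M\le aT_j^2+e^{-aT_j^2}M$ and (3.8), we find that the total variations of $\log(f/p)$ on the blocks add up to at most $C_\eta d+C\eta\mathcal E$.

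Now $\log\{F(I_k)/P(I_k)\}$ is at most $\log(f/p)(X_{(k)})$ plus the variation of $\log(f/p)$ on $I_k$. Including the last observation of each block costs at most $J\log2$. Hence

$$\sum_j\sum_{I_k\subset B_j'}\log\frac{F(I_k)}{P(I_k)}\le\sum_{X_i\in\Omega}\log\frac fp(X_i)+C_\eta d+C\eta\mathcal E.\tag{3.9}$$

*Step 3: reduction to finite dimension.* By Cauchy's estimates, the Taylor polynomial of $f$ at $x_j$ of degree $m_j$ differs from $f$ by at most $2^{-m_j}M_j(f)/n$ on $B_j$. On $B_j'$ let $g$ be this polynomial plus this error bound. Take $m_j=\lceil a'T_j^2\rceil$ with $a'=a'(\eta)$ large. Then (3.8) gives

$$g\ge f\text{ on }\Omega,\qquad n\int_\Omega(g-f)\le\eta\mathcal E.$$

The function $v=1_\Omega(g/p-1)$ is at least $-1/2$. It lies in a linear space of dimension at most $C_\eta d$ that does not depend on $f$. By Lemma A.1, outside one event of probability $2e^{-t}$,

$$\sum_{X_i\in\Omega}\log\frac fp(X_i)\le n\int_\Omega(g-p)-cn\int_\Omega(\sqrt g-\sqrt p)^2+C_\eta d+Ct.$$

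We also have

$$\int_\Omega(g-p)\le\int_\Omega(g-f)+2P(O)-\int_O(\sqrt f-\sqrt p)^2,$$

$$\int_\Omega(\sqrt g-\sqrt p)^2\ge\frac12\int_\Omega(\sqrt f-\sqrt p)^2-\int_\Omega(g-f).$$

So the left side of (3.9) is at most $-cnH^2(f,p)+C\eta\mathcal E+C_\eta d+Ct$, with $c$ independent of $\eta$.

*Step 4: the other spacings.* Each of these begins in $O$ or contains an endpoint of a block. With $W_k=nP(I_k)$,

$$\log\frac{F(I_k)}{P(I_k)}\le\eta nF(I_k)+\log\frac1{\eta W_k}\le2\eta n\int_{I_k}(\sqrt f-\sqrt p)^2+2W_k+\log\frac1{\eta W_k}.$$

Apply Lemma A.2 after the transformation $x\mapsto nP(-\infty,x]$, and use (3.5). Outside an event of probability $Ce^{-t}$, these spacings contribute at most $2\eta\mathcal E+C_\eta(d+t)$. Add the two contributions and take $\eta$ to be a small absolute constant. □

For the lower bound we use the fact that a product of normal mixtures is a multiple of a normal mixture. Suppose $p\in\mathscr F_2$ and $v=\phi_2*\psi$, where $\psi$ is bounded and $\psi\ge-1/2$. Then

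$$\frac{p(1+v)}{1+Pv}\in\mathscr F_{\sqrt2}\subset\mathscr F_1.\tag{3.10}$$

**PROPOSITION 3.4.** *If $p\in\mathscr F_2$, then $S(\hat f_1)\ge cd$ with probability at least $1-Ce^{-cd}$.*

PROOF. We may assume that $d$, and hence $n$, exceeds a large constant. Apply Lemma 3.2 with a large absolute constant $T_0$, chosen below. We first attach Hermite perturbations to each $x_j$; compare Kim (2014). Write $\|v\|^2=nPv^2$.

Translate so that $x_j=0$. For $k\ge1$ and $\alpha\in\mathbb R^{k+1}$, let

$$\psi=\sum_{l=0}^k\alpha_l\phi^{(l)}/\sqrt{l!},\qquad v=\phi_2*\psi.$$

Cramér's bound $|\phi^{(l)}(x)|\le\sqrt{l!}\,e^{-x^2/4}$ shows that $|\psi|$, $|v|$ and $|v'|$ are at most $(k+1)|\alpha|e^{-x^2/20}$.

Let $Z\sim N(0,5)$. We have $v=q\phi_{\sqrt5}$ for a polynomial $q$ of degree at most $k$, and $Eq(Z)^2=\sum5^{-l}\alpha_l^2$. Gaussian hypercontractivity gives $Eq^4\le9^k(Eq^2)^2$. By Cauchy–Schwarz, at least half of $Eq^2$ therefore comes from $\{Z^2\le Ck\}$. With (3.7) this yields

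$$\|v\|^2\ge\exp(T_j^2/2-C_1k)\,|\alpha|^2$$

for an absolute constant $C_1\ge1$.

Take $k=k_j=\lfloor T_j^2/(4C_1)\rfloor$. In the subspace $Pv=0$, choose functions $v_{jl}=\phi_2*\psi_{jl}$, $1\le l\le k_j$, that are orthonormal for $\|\cdot\|$. Their coefficient vectors have length at most $e^{-T_j^2/8}$. Given $\varepsilon_1>0$, we can thus fix $T_0$ so large that $k_j\ge1$ and

$$\sum_l\big(|\psi_{jl}|+|v_{jl}|+|v_{jl}'|\big)(x)\le\varepsilon_1e^{-(x-x_j)^2/20}.$$

Let $D=\sum k_j\ge J$. For $\xi\in[-1,1]^D$, put $v_\xi=\sum\xi_{jl}v_{jl}=\phi_2*\psi_\xi$. If $\varepsilon_1$ is a small enough absolute constant, then

$$|\psi_\xi|\le\tfrac12,\qquad\int|v_\xi'|\le\frac D{16},\qquad\big|\,\|v_\xi\|-|\xi|\,\big|\le\frac{\sqrt D}{10},\tag{3.11}$$

where $|\xi|$ is the Euclidean norm. The first two bounds are immediate. For the third, let $u_j=\sum_l\xi_{jl}v_{jl}$. Outside $A_j$, (3.7) gives $np\le\exp\{9(x-x_j)^2/400\}$. Hence $\sum_j\|u_j1_{A_j^c}\|^2$ and $\|\sum_ju_j1_{A_j^c}\|^2$ are both at most $C\varepsilon_1J$. The functions $u_j1_{A_j}$ are orthogonal and $\sum\|u_j\|^2=|\xi|^2$, so the bound follows.

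Put $N_0=e^{T_0^2}$. There are two cases.

*Dense case: $\sum T_j^2\ge d/(640N_0)$.* Here $cd\le D\le d$. Each $Z_{jl}=\sum_iv_{jl}(X_i)$ has mean 0, variance 1 and fourth moment at most 4. Thus $E|Z_{jl}|\ge1/2$, and

$$Y=\max_{\xi\in\{\pm1\}^D}\sum_iv_\xi(X_i)=\sum_{j,l}|Z_{jl}|$$

has mean between $D/2$ and $D$. Talagrand's inequality for centered functions bounded by 1 (Klein and Rio, 2005) states that

$$\Pr(Y\le EY-x)\le\exp\Big\{-\frac{x^2}{2\max\|v_\xi\|^2+4EY+3x}\Big\}.$$

So $Y\ge D/4$ with probability at least $1-e^{-cD}$. Also $E\exp\sum_iv_\xi(X_i)^2\le e^{3D}$. By a union bound, $\sum_iv_\xi(X_i)^2\le5D$ for all sign vectors, with probability at least $1-e^{-D}$.

On these events take the maximizing $\xi$ and $\varepsilon=1/80$. By (3.10) and (3.11),

$$S(\hat f_1)\ge\sum_i\log\{1+\varepsilon v_\xi(X_i)\}-2\varepsilon\int|v_\xi'|\ge\frac{\varepsilon D}4-5\varepsilon^2D-\frac{\varepsilon D}8=\frac{\varepsilon D}{16}.$$

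The integral pays for the variation within spacings and for the term at $X_{(n)}$.

*Sparse case: $\sum T_j^2<d/(640N_0)$.* On $B_j$ we have $\Lambda(np)\le4T_j$. Therefore $\int_\Omega\Lambda(np)\le d/2$ and $nP(O)\ge d/2$. The set $O$ has at most $J+1$ components. We can cut from it $M$ disjoint intervals $G$ with $nP(G)=N_0$, where $d/(4N_0)\le M\le d$.

Each $G$ has length at least 1, so $w_G=\phi_2*1_G\ge1/6$ on $G$. Since $T\le T_0$ on $G$,

$$nPw_G\le N_0+2\int_0^\infty e^{-r^2/8+(T_0+r/20)^2}\,dr=:C_2.$$

Fix an integer $m$ with $m\log(7/6)\ge C_2+1$. Call $G$ crowded if it contains more than $m$ observations. Let $U$ be the number of crowded intervals, and let $v$ be the sum of their functions $w_G$. Then (3.10) gives

$$S(\hat f_1)\ge Um\log(7/6)-nPv\ge U.$$

Each $G$ is crowded with probability at least $c$. Multinomial counts are negatively associated (Joag-Dev and Proschan, 1983), so Chernoff's bound applies to $U$. It gives $U\ge cd$ with probability at least $1-e^{-cd}$. □

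PROOF OF THEOREM 3.1. We first compare $\hat d$ with $d$, again at $h=1$. Let $p_j=P[j,j+1)$. Jensen's inequality gives $d\le\sum\Lambda(np_j)$. Conversely, choose $x$ in the $j$th cell with $p(x)=p_j$. By (3.4), $p\ge e^{-1/2}p_j$ on one of the two unit intervals ending at $x$. Hence $\sum\Lambda(np_j)\le Cd$.

Next, $c\Lambda(np_j)\le E\Lambda(N_j)\le\Lambda(np_j)$. For the lower bound, use $\Pr(N_j\ge1)\ge np_j/2$ when $np_j\le1$, and the Paley–Zygmund inequality otherwise.

Deleting one observation lowers $\hat d$ by an amount in $[0,1]$, and these amounts sum to at most $\hat d$. Thus $\hat d$ is self-bounding, and (Boucheron, Lugosi and Massart, 2000)

$$\Pr(|\hat d-E\hat d|\ge x)\le2\exp\{-x^2/(2E\hat d+x)\}.\tag{3.12}$$

Now group the bandwidths $h\le b$ into the intervals on which $2^i\le d(h)<2^{i+1}$. By (3.5), $i\ge-2$. For one bandwidth in the $i$th group, (3.1)–(3.3) hold with $t$ in place of $\tau$, except with probability $C\exp\{-c(2^i+t)\}$. This follows from Propositions 3.3 and 3.4 and from (3.12). For (3.2), note that the inequality is trivial if $2^i\le t$, since $S(\hat f_h)\ge0$.

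The quantities $\sup_{f\in\mathscr F_h}\{S(f)+cnH^2(f,p)\}$ and $S(\hat f_h)$ are monotone in $h$, and so is $\hat d(h)$ along dyadic $h$. After replacing $d(h)$ by $2^i$, the failure events for each inequality within a group are nested. The same probability bound therefore holds for the whole group.

Sum over $i$. The least $t\ge0$ for which all the inequalities hold has an exponential tail with absolute constants. A small multiple of it serves as $\tau$. □

## 4. Proofs for an arbitrary density.

**4.1. *Change of measure.*** The data now come from $f_0$. Let $\tau_n$ be the function in Theorem 3.1 for a mixture $p$ with $\mathrm{KL}(f_0,p)<\infty$. Then

$$E\exp\Big\{\tau_n-\sum_i\log(f_0/p)(X_i)\Big\}\le C.$$

Jensen's inequality, the Borel–Cantelli lemma and the strong law give

$$E\tau_n\le n\,\mathrm{KL}(f_0,p)+C,\qquad\limsup\tau_n/n\le\mathrm{KL}(f_0,p)\quad\text{a.s.}\tag{4.1}$$

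For infinite divergence we use the optimality condition

$$\sum_kF(I_k)/\hat F_h(I_k)\le n-1\qquad(f\in\mathscr F_h),\tag{4.2}$$

obtained by differentiating along the segment from $\hat f_h$ to $f$; compare Lindsay (1983). That such a condition makes a fit over a convex class robust is familiar from $\rho$-estimation (Baraud and Birgé, 2018).

**LEMMA 4.1.** *Let $p\in\mathscr F_b$ and $\varepsilon=H^2(f_0,p)$. On an enlarged probability space there are variables $\tau_n'\ge0$ with $E\tau_n'\le C(n\varepsilon+1)$ and $\limsup\tau_n'/n\le C\varepsilon$ a.s. Almost surely, (3.3) holds with $\tau_n'$ in place of $\tau$, and*

$$nH^2(\hat f_h,p)\le C\{d_n(p,h)+\tau_n'\}\qquad\text{for all }h\le b.$$

PROOF. Let $\delta=\int(f_0-4p)_+$, so that $\delta\le4\varepsilon$. The density $f_1=\min(f_0,4p)+\delta p$ satisfies $f_1\le5p$ and $\|f_1-f_0\|_1\le2\delta$. Therefore

$$\mathrm{KL}(f_1,p)\le CH^2(f_1,p)\le C\varepsilon.$$

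Construct independent pairs $(X_i,X_i')$ with $X_i'\sim f_1$ and $\Pr(X_i\ne X_i')\le\delta$. Let $\nu_n$ count the disagreements, and set $\tau_n'=\tau_n(X_1',\dots,X_n')+\nu_n$. The bounds on $\tau_n'$ follow from (4.1). The values of $\hat d$ for the two samples differ by at most $\nu_n$, which gives (3.3).

For $y>0$, the function $\chi(y)=(y-1)/(y+1)$ satisfies

$$|\chi(y)|\le1,\qquad\tfrac12(1-1/y)\le\chi(y)\le\log\{(1+y)/2\}.$$

By (4.2) with $f=p$, we have $\sum_k\chi\{\hat F_h(I_k)/P(I_k)\}\ge0$. Moving one observation replaces at most three spacings. The same sum over the spacings of the second sample is thus at least $-6\nu_n$. So $S((\hat f_h+p)/2)\ge-6\nu_n$ for that sample, and (3.1) completes the proof. □

**4.2. *Selection by the test of fit.*** In distribution,

$$L_n(f_0)=\sum_{k<n}(\log E_k+\gamma)-(n-1)\log\bar E,$$

where $\bar E$ is the mean of $n+1$ independent standard exponentials $E_k$. Hence $E|L_n(f_0)|\le C\sqrt n$. Chernoff's bound and the Borel–Cantelli lemma also give $L_n(f_0)/n\to0$ a.s.

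PROOF OF THEOREM 2.1. Let $p\in\mathscr F_b$, $f\in\mathscr F_h$ and $h'=\min(h,b/2)$. By (2.1) and (3.2),

$$d_n(p,h')\le2d_n(p,b)+C\{S(\hat f_h)_++\tau_n\}.$$

Since $f\in\mathscr F_{h'}$, (3.1) gives

$$nH^2(f,p)\le C\big\{\Pi_n(h)_++L_n(f)_-+|L_n(p)|+d_n(p,b)+\tau_n\big\}.\tag{4.3}$$

We may assume that $r_n(f_0)<\infty$. Choose $b$ and $p$ attaining it to within $1/n$, and put

$$R_n=2H^2(p,f_0)+Cn^{-1}\{|L_n(p)|+d_n(p,b)+\tau_n\}.$$

The bound on $ER_n$ follows from (2.1), (4.1) and Lemma A.3 with $\eta=1$. □

PROOF OF COROLLARY 2.2. The first assertion is immediate. For the second, note that $f_0\in\mathscr C_n(z)$ implies $|L_n(f_0)|\le z\sigma\sqrt n$. Conversely, $f_0\in\mathscr C_n(z)$ if $L_n(f_0)\ge-z\sigma\sqrt n$ and $\Pi_n(b)\le z\sigma\sqrt n$. By (3.1) with $p=f_0$, we have $\Pi_n(b)-L_n(f_0)=o_P(\sqrt n)$. Now apply Darling's limit theorem. □

**4.3. *Consistency.***

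PROOF OF THEOREM 2.3. Each argument below uses only countably many events of probability one, none of which depends on $(h_n)$.

*(i) implies (ii).* Each $\mathscr F_h$ is closed in $L_1$, because convergence of the mixtures makes the mixing distributions tight. So (i) forces $\limsup h_n\le h_0$. It remains to show that, for each positive integer $M$,

$$\liminf_n\inf_{h\le M/n}\|\hat f_h-f_0\|_1>0\quad\text{a.s.}\tag{4.4}$$

Choose an integer $a$ such that $\{1/a<f_0<a\}$ has positive measure, and put $m=48Ma$. Partition the line into intervals $G$ of length $M/n$, and each $G$ into $m$ equal parts. Call $G$ regular if the average of $f_0$ over every part lies in $[1/a,a]$. Call it full if every part contains an observation.

By Lebesgue's differentiation theorem and Fatou's lemma, the number of regular intervals is eventually at least a positive multiple of $n$. Each is full with probability bounded away from zero. The bounded differences inequality and the Borel–Cantelli lemma then show that, almost surely, a positive multiple of $n$ intervals are eventually both regular and full.

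Let $G$ be such an interval and let $h\le M/n$. The density $\phi_h*1_G/|G|$ is at least $1/(3|G|)$ on $G$, so (4.2) gives

$$\sum_{I_k\subset G}|I_k|/\hat F_h(I_k)\le3M.$$

These spacings have lengths at most $2|G|/m$ and total length at least $|G|/2$. By Cauchy–Schwarz,

$$\frac{m|G|}8\le\Big(\sum_{I_k\subset G}\sqrt{|I_k|}\Big)^2\le3M\hat F_h(G).$$

Thus $\hat F_h(G)\ge2a|G|\ge F_0(G)+aM/n$. Summing over $G$ proves (4.4).

*Under (2.2), (ii) implies (iii) and (iii) implies (i).* For each $\varepsilon\in(0,1)$ there are $b>h_0$ and $p\in\mathscr F_b$ with $\mathrm{KL}(f_0,p)\le\varepsilon$. If $h_0>0$, take $h<h_0<b$ close together and use

$$\mathrm{KL}(\phi_h*Q,\phi_b*Q)\le\mathrm{KL}(\phi_h,\phi_b).$$

If $h_0=0$, take $g$ from (2.2) and let $\psi$ be $f_0/g$ truncated to $[1/m,m]$. The density $p$ proportional to $g\,(\phi_s*\psi)$ is a normal mixture, as in (3.10). As $s\to0$,

$$\mathrm{KL}(f_0,p)\to\mathrm{KL}(f_0,g)-\int f_0\log\psi+\log\int g\psi.$$

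This limit tends to zero as $m\to\infty$, by dominated convergence.

For such a $p$, (4.1) and Lemma A.3 give

$$\limsup\{|L_n(p)|+\tau_n\}/n\le C\varepsilon^{1/4}\quad\text{a.s.}$$

Under (ii), eventually $h_n\le b$, and then

$$0\le\Pi_n(h_n)-L_n(p)\le C\{d_n(p,h_n)+\tau_n\}.$$

Since $d_n(p,h_n)=o(n)$, letting $\varepsilon\to0$ gives (iii). In the same way, (4.3) shows that (iii) implies (i).

*(ii) implies (i) in general.* If $h_0>0$, then (2.2) holds and we are done. If $h_0=0$, apply Lemma 4.1 with $p=f_0*\phi_b$. It gives $\limsup H^2(\hat f_{h_n},f_0)\le CH^2(f_0,p)$, and the right side tends to zero with $b$. □

PROOF OF PROPOSITION 2.4. (a) Let $b=1+an^{-1/4}$ with $a$ small, so that $\mathrm{KL}(\phi,\phi_b)\le Ca^2n^{-1/2}$. Lemma A.3 with $\eta=a$ gives $E|L_n(\phi_b)-L_n(\phi)|\le Ca\sqrt n$. Therefore

$$\Pr\{L_n(\phi_b)>0\}\ge\Pr\{L_n(\phi)>\sqrt{an}\}-C\sqrt a\ge1/4$$

for small fixed $a$ and large $n$. On this event $\hat h>b$. Comparing characteristic functions at 1 gives $\|\hat f_{\hat h}-\phi\|_1\ge e^{-1/2}-e^{-b^2/2}$.

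(b) Here $X_i=\exp(1-U_i^{-2})$ with $U_i$ uniform. Almost surely, $U_{(2)}\le n^{-2/3}$ for all large $n$. Every $f\in\mathscr F_{1/n}$ then has $F(I_1)\le n\exp(1-n^{4/3})$. By Jensen's inequality, the other spacings contribute at most $Cn$ to $L_n(f)$. So eventually $\Pi_n(1/n)<0$ and $\hat h<1/n$. Now apply (4.4). □

**4.4. *Selection by comparing fits.***

PROOF OF THEOREM 2.5. (a) Let $b$ be dyadic and $p\in\mathscr F_b$. For dyadic $h'\le b$, Lemma 4.1 gives

$$nH^2(\hat f_b,\hat f_{h'})\le C\{d_n(p,h')+\tau_n'\}\le\kappa_0\{\hat d(h')+\tau_n'\}$$

for an absolute constant $\kappa_0$. If $\kappa\ge\kappa_0$, it follows that $\Gamma(b)\le C\kappa\{d_n(p,b)+\tau_n'\}$.

By the definition of $\Gamma$, any two dyadic bandwidths satisfy $nH^2(\hat f_h,\hat f_{h'})\le\Gamma(h)+\Gamma(h')$. In particular, $nH^2(\hat f_{\tilde h},\hat f_b)\le2\Gamma(b)+1$. Using Lemma 4.1 again, together with (3.5), we obtain

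$$nH^2(\hat f_{\tilde h},f_0)\le C\kappa\{nH^2(f_0,p)+d_n(p,b)+\tau_n'\}.$$

Take expectations and apply (2.1), which also allows any bandwidth to be rounded down to a dyadic one. For strong consistency, take $p=f_0*\phi_b$, let $n\to\infty$, and then let $b\to0$.

(b) The upper bound follows from (a), since $d_n(f,h)\le2d_n(p,h)$ on $\mathscr N$. For the lower bound take $h=1$. By (3.5), $d$ is large when $n\ge n_0$. It suffices to find $e^{cd}$ functions $v=\phi_2*\psi$ such that

$$|\psi|\le1,\qquad Pv=0,\qquad\|v\|^2\le Cd,\qquad\|v-\tilde v\|^2\ge cd\quad(v\ne\tilde v).$$

Indeed, for small fixed $\varepsilon$ the densities $p(1+\varepsilon v)$ lie in $\mathscr N$. Their squared Hellinger distances are at least $c\varepsilon^2d/n$, and their $n$-fold products have divergence at most $C\varepsilon^2d$ from $P^n$. Fano's lemma then gives the result.

By the Varshamov–Gilbert lemma there are $2^{m/8}$ binary words of length $m\ge8$ at mutual Hamming distance at least $m/8$. [For both lemmas, see Tsybakov (2009), Chapter 2.] In the dense case of Proposition 3.4, use the $v_\xi$ indexed by such a set of sign vectors. Separation follows from (3.11) applied to $(\xi-\tilde\xi)/2$.

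In the sparse case, keep every tenth interval $G$, so that the kept intervals are at least 9 apart. Put $\xi_G=0$ on half of them, and let $\xi_G\in\{0,1\}$ run through such a code on the other half. Set $u_\xi=\sum\xi_Gw_G$ and $v=u_\xi-Pu_\xi$. Then $\|v\|^2\le nPu_\xi\le Cd$.

On a kept interval, $|u_\xi-u_{\tilde\xi}|$ is at least $1/8$ if the two words differ there, and at most $1/24$ if they agree. Each kind of interval has total probability at least $cd/n$. The required separation therefore survives the subtraction of any constant. □

## APPENDIX

The first lemma bounds a likelihood ratio on a linear family without a logarithmic loss. The idea of shrinking a convex set toward a given point is taken from Blum and Kalai's (1999) analysis of universal portfolios.

**LEMMA A.1.** *Let $X_1,\dots,X_n$ be independent with law $P$. Let $V\subset L_1(P)$ be a linear space of dimension at most $D$, where $D\ge1$. On $K=\{v\in V:v\ge-1/2\}$, define*

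$$\ell(v)=\sum_i\log\{1+v(X_i)\}-nPv,\qquad\rho(v)=nP(\sqrt{1+v}-1)^2.$$

*For $t\ge0$, with probability at least $1-2e^{-t}$, we have $\ell(v)\le-c\rho(v)+C(D+t)$ for all $v\in K$.*

PROOF. Assume that $K\ne\{0\}$, and use Lebesgue measure on its span. The convex set $K_0=\{v\in K:\rho(v)\le D\}$ has finite positive volume. Convexity of $\rho$ gives $\{\rho\le jD\}\subset jK_0$ for $j\ge1$. Thus

$$\int_Ke^{-\rho/4}\le|K_0|\sum_{j\ge1}j^De^{-(j-1)D/4}\le C^D|K_0|.$$

For fixed $v\in K$, independence gives

$$Ee^{\ell(v)/2}\le e^{-\rho(v)/2},\qquad Ee^{-\ell(v)}\le\exp\Big\{nP\frac{v^2}{1+v}\Big\}\le e^{6\rho(v)}.$$

Let $\bar\ell$ be the average of $\ell$ over $K_0$. By the inequalities of Markov and Jensen, with probability at least $1-2e^{-t}$,

$$\int_Ke^{\ell/2+\rho/4}\le e^tC^D|K_0|,\qquad\bar\ell\ge-6D-t.$$

For any $v\in K$, restrict this integral to $(v+K_0)/2$. If $u\in K_0$, concavity gives $\ell((v+u)/2)\ge\{\ell(v)+\ell(u)\}/2$. Also $\rho((v+u)/2)\ge c\rho(v)-CD$, because $(\sqrt{1+x}-1)^2$ is comparable to $\min(x^2,|x|)$. Jensen's inequality now yields

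$$2^{-D}\exp\{\ell(v)/4+\bar\ell/4+c\rho(v)-CD\}\le e^tC^D.$$

Take logarithms. □

The second lemma controls the spacings that touch a fixed set.

**LEMMA A.2.** *Take $n$ independent uniform points in $[0,n]$, a fixed Borel set $O\subset[0,n]$, and fixed points $b_1<\dots<b_m$. Let $\mathcal A$ index the spacings that begin in $O$ or contain some $b_j$, and let $W_k$ be their lengths. For $t\ge0$, with probability at least $1-Ce^{-t}$,*

$$\sum_{k\in\mathcal A}\{1+W_k+\log_+(1/W_k)\}\le C(|O|+m+\log n+t).$$

PROOF. A unit Poisson process on the line has exactly $n$ points in $[0,n]$ with probability at least $c/\sqrt n$. So it suffices to prove the bound for that process without the term $\log n$. Enlarge $O$ by the intervals $[b_j-1,b_j]$.

The number of points in $O$ is Poisson with mean $|O|$. By the strong Markov property, the gaps following these points form an initial segment of a sequence of independent standard exponentials. The summand has an exponential moment, so Chernoff's bound handles these gaps.

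The other gaps in $\mathcal A$ have length at least 1, and it suffices to bound their total length. Let $e_j$ and $e_j'$ be the distances from $b_j$ to the next and previous points. With $b_0=-\infty$ and $b_{m+1}=\infty$, the total length is at most

$$\sum_j\min(e_j,b_{j+1}-b_j)+\sum_j\min(e_j',b_j-b_{j-1}).$$

Within each sum the terms are independent and stochastically smaller than standard exponentials. Chernoff's bound applies again. □

The last lemma compares the spacings functional at two fixed densities.

**LEMMA A.3.** *Let the data come from $f_0$, and let $p$ be a positive density with $\varepsilon=\mathrm{KL}(f_0,p)<\infty$. Put $\Delta_n=L_n(p)-L_n(f_0)$. Then*

$$E|\Delta_n|\le C(n\varepsilon/\eta+\eta\sqrt n)\qquad(0<\eta\le1).$$

*If $\varepsilon\le1$, then also $\limsup|\Delta_n|/n\le C\varepsilon^{1/4}$ a.s.*

PROOF. Let $\omega=\sum_k1_{I_k}/F_0(I_k)$, so that $\int\omega f_0=n-1$. Pairs of consecutive uniform order statistics at distance $s$ have intensity $n(n-1)(1-s)^{n-2}$. The left endpoints for which such a pair covers $F_0(x)$ have measure at most $s$. Hence $E\omega(x)\le n$.

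The function $\lambda=p-f_0+f_0\log(f_0/p)$ is nonnegative and has integral $\varepsilon$. The log-sum inequality on each spacing gives

$$0\le\int\omega(p-f_0)-\Delta_n\le\int\omega\lambda.$$

Put $u=(p-f_0)1\{|p-f_0|\le\eta f_0\}$. Then $|p-f_0-u|\le C\lambda/\eta$. It follows that

$$E\Big|\Delta_n-\int\omega u\Big|\le\frac{Cn\varepsilon}\eta,\qquad\Big|E\int\omega u\Big|\le n\Big|\int u\Big|+\eta\int(n-E\omega)f_0\le\frac{Cn\varepsilon}\eta+\eta.$$

Moving one observation changes $\int\omega u$ by at most $6\eta$. By the Efron–Stein inequality its variance is at most $Cn\eta^2$. This proves the first assertion.

For the second, let $\Xi(x)$ be the supremum of $|\log\{P(I)/F_0(I)\}|$ over intervals $I\ni x$ with $F_0(I)>0$. Then $|\Delta_n|\le\sum_i\Xi(X_i)$. We use the maximal inequality on the line,

$$F_0\Big\{x:\sup_{I\ni x}\mu(I)/F_0(I)>a\Big\}\le2\mu(\mathbb R)/a,$$

valid for finite measures $\mu$. Apply it to the density $(p-f_0)_+$ with $a=e^s-1$, and to the density $f_01\{f_0>e^{s/2}p\}$ with $a=1-e^{-s/2}$. With Pinsker's inequality this gives

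$$F_0(\Xi>s)\le\frac{2\sqrt\varepsilon}{e^s-1}+\frac{2F_0\{\log(f_0/p)>s/2\}}{1-e^{-s/2}}.$$

Now $\int f_0\log_+(f_0/p)\le\varepsilon+\sqrt\varepsilon$. Integrating over $s>\varepsilon^{1/4}$ therefore yields $\int\Xi f_0\le C\varepsilon^{1/4}$, and the strong law completes the proof. □
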